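# Energy of the truncated SVD at every rank in near-linear memory

Claude

*Autonomous unpublished manuscript*

**Summary**

Let $X$ be a real $n\times N$ matrix whose columns can be read only sequentially, in a fixed but arbitrary order. We give a randomized method that estimates the energy $\sigma_1^2+\dots+\sigma_r^2$ of its rank-$r$ truncated singular value decomposition (SVD) within a factor $1\pm\varepsilon$, for all $r$ at once. The number of passes and the number of stored vectors of length $n$ are both polynomial in $1/\varepsilon$ and $\log n$. No assumption is made on the spectrum. For one Schatten norm with a fixed real exponent $p>2$, the number of passes is independent of the dimensions. A single pass gives all the energies within a factor $O(\log^2 n)$, and each such Schatten norm within a factor depending only on $p$. If entries rather than columns arrive in a fixed arbitrary order, the energies are obtained with additive error $\varepsilon\|X\|_F^2$, using polylogarithmically many passes and memory near-linear in $n+N$. The analysis is in exact arithmetic, and singular vectors are not computed.

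**KEYWORDS**

Schatten norm, singular value decomposition, spectrum estimation, streaming computation, triangular truncation

## 1 | INTRODUCTION

The quality of a rank-$r$ truncated SVD of $X\in\mathbb R^{n\times N}$ is usually measured by its energy
$$E_r=\sigma_1^2(X)+\dots+\sigma_r^2(X).$$
The curve $r\mapsto E_r$ is what one consults in order to choose the rank. It also determines every unitarily invariant norm of $XX^T$. Factorization methods obtain $E_r$ by storing at least $r$ vectors. This is true of randomized schemes [1], of Frequent Directions [2], and of the one-pass hierarchical method of Shishkin, Shalaginov and Bopardikar [3], whose closing section raises the questions of memory efficiency and error-bound factorization. Tracing the whole curve in this way takes memory of order $n^2$.

There are three established ways to avoid the singular vectors.

* Linear sketches need one pass, but a sketch that estimates $E_1$ within a constant factor has dimension $\Omega(n^2)$ for square matrices [4].
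* Polynomial filters in $XX^T$, combined with stochastic trace estimation [5], need few vectors. However, by Markov's inequality, a bounded polynomial that resolves the level $\sigma_r^2$ has degree $\Omega(\sigma_1/\sigma_r)$. For $\sigma_j^2=1/j$, this means $\Omega(\sqrt r)$ passes. Deflation [6] lowers the degree at the price of storing vectors again.
* Musco et al. [7] use rational filters and stochastic linear solvers. They obtain Schatten norms with $p\ge2$ in near-linear time for uniformly sparse matrices, but their solvers need random access to the matrix.

For sequential access, good algorithms for the Schatten norm $\|X\|_{S_p}=(\sum_j\sigma_j^p)^{1/p}$ are known when $p$ is an even integer [8–10]. They use the fact that $\|X\|_{S_p}^p$ is then a polynomial in the entries. For other $p$, almost linear memory is necessary in one pass at high accuracy [11]. For those $p$, and for the curve $E_r$, we know of no earlier method that attains a constant factor on general matrices with near-linear memory and polylogarithmically many passes. The closest one-pass result is that of Price and Xun [12], who recover the first singular vector in near-linear memory when $\sigma_1^2/\sigma_2^2$ is at least of order $\log n\log N$.

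We prove the following for every matrix and every fixed order of its columns. Each statement holds with any prescribed constant probability.

1. All of $E_1,\dots,E_n$ can be estimated within a factor $1\pm\varepsilon$ using $O(\varepsilon^{-3}\log^2(n/\varepsilon))$ passes and as many vectors of length $n$ (Theorems 1 and 2).
2. For each fixed real $p>2$, the norm $\|X\|_{S_p}$ can be estimated within $1\pm\varepsilon$ in $O_p(\varepsilon^{-3}\log(1/\varepsilon))$ passes, with the same order of memory.
3. One pass and $n\,\mathrm{polylog}\,n$ numbers give all $E_r$ within a factor $O(\log^2 n)$, and all $\|X\|_{S_p}$ with $2<p<\infty$ within $O(p^{3/2}(p-2)^{-1/2})$ (Theorem 3).

The multipass method replaces each column by a complex reflection and applies the product of these reflections to random vectors. The product is unitary, so large singular values cannot overwhelm the computation. The main point is that its eigenvalues encode those of $XX^T$ with a small relative error and a small shift of index, even when the step size is far larger than $\sigma_1^{-2}$.

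Several ingredients are known. Unitary product formulas and random vectors were used for densities of states by Hams and De Raedt [13]. Spectral histograms on a geometric grid appear in [7]. The relation between a product of rank-one factors and a triangular operator goes back to Livšic's triangular model [14]. Lemma 1 below is a finite form of the Gohberg–Krein–Matsaev estimates for triangular truncation [15, 16], for which we include a short proof. The triangular part of a Gram matrix has been used to analyze the Kaczmarz method [17] and to estimate spectra from independent samples [18]. The recurrence in our one-pass method and its energy identity are standard in adaptive filtering [19]. Our contribution is the combination of these tools into algorithms with worst-case guarantees at all ranks.

We write $\lambda_j=\sigma_j^2(X)$, $W=\|X\|_F^2>0$ and $\ell=1+\ln n$. Singular values beyond the rank are zero. The symbols $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the spectral, Frobenius and nuclear norms, $|\cdot|$ is the Euclidean norm, and $\mathrm i$ is the imaginary unit. The input size is $m=\operatorname{nnz}(X)+n+N$. We use the standard singular value inequalities of Weyl, Horn, von Neumann and Ky Fan [20].

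Section 2 describes the algorithms, Section 3 counts their cost, and Section 4 proves their accuracy. Section 5 treats entrywise input and gives a deterministic implicit low-rank approximation. Section 6 concludes.

## 2 | METHOD DESCRIPTION

A *pass* presents the columns $x_1,\dots,x_N$ of $X$, each as a list of nonzero entries. The order is the same in every pass. Neither the matrix nor the order depends on the random numbers drawn by the algorithm. Memory is counted in real numbers. Arithmetic operations, elementary scalar functions and Gaussian samples have unit cost. The permitted failure probability is $\delta\in(0,1/2]$.

For a square matrix $A$, let $\mathcal T(A)$ be obtained by deleting the entries above the diagonal and halving the diagonal. Put
$$C=X^TX,\qquad L=\mathcal T(C),\qquad H=\mathrm i(L-L^T).\tag{1}$$
Then $L+L^T=C$, and $H$ is Hermitian. These matrices are used only in the analysis.

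For a step size $\eta>0$, define
$$U(\eta)=R_N\cdots R_1,\qquad R_t=I+\frac{2\mathrm i\eta}{1-\mathrm i\eta|x_t|^2}\,x_tx_t^T.\tag{2}$$
Since $R_t=(I-\mathrm i\eta x_tx_t^T)^{-1}(I+\mathrm i\eta x_tx_t^T)$, the matrix $U(\eta)$ is unitary. It can be applied to a vector in place during one pass.

We also need a scalar filter. Given $0<\theta_0<\theta_1\le\pi$ and $0<\zeta\le1/2$, set
$$\omega=\frac{\theta_1-\theta_0}2,\qquad M=\lceil\pi^2/\omega\rceil,\qquad h=\lceil\log_4(4/\zeta)\rceil,$$
and define
$$K(u)=c\left(\frac{\sin(Mu/2)}{\sin(u/2)}\right)^{2h},\qquad \psi(\theta)=\int_{\theta_0+\omega\le|u|\le\pi}K(\theta-u)\,du.\tag{3}$$
Here $c$ gives the Jackson-type kernel $K$ integral one over a period. The function $\psi$ is an even trigonometric polynomial of degree $O(\omega^{-1}\log(1/\zeta))$, and $0\le\psi\le1$.

The first algorithm has an accuracy parameter $0<\varepsilon\le1/10$ and three further parameters. For the energies, we take
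$$\gamma=\frac{\varepsilon^2}{28\ell},\qquad d=1,\qquad \xi=\frac\varepsilon n.\tag{4}$$
For one Schatten norm with exponent $p=2a>2$, we take
$$\gamma=\frac{\varepsilon^2(a-1)}{28a^2},\qquad d=\lceil a\rceil,\qquad \xi=\varepsilon.\tag{5}$$

**Algorithm A (several passes).**

**I.** Compute $W$ in the first pass. Define the levels $\mu_l=(1+\varepsilon)^l\varepsilon W/n$ for $l=0,\dots,J$, where $J$ is the first index with $\mu_J\ge W$.

**II.** Form the filter (3) with
$$\theta_0=2\arctan\gamma,\qquad\theta_1=2\arctan((1+\varepsilon)\gamma),\qquad\zeta=\frac{\varepsilon\xi}{4d}.$$
Let $g=(\psi-\psi(0))^d$, and let $D$ be its degree. Define the polynomial $P$, of degree at most $2D$, by $P(e^{\mathrm i\theta})=e^{\mathrm iD\theta}g(\theta)$.

**III.** Draw $b=\lceil16\varepsilon^{-2}\ln(2J/\delta)\rceil$ independent standard Gaussian vectors $v_1,\dots,v_b\in\mathbb R^n$. Using Horner's rule for all levels and vectors simultaneously, compute
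$$\hat f_l=\frac1b\sum_{k=1}^b\bigl|P(U(\gamma/\mu_l))\,v_k\bigr|^2,\qquad l=1,\dots,J.$$

**IV.** Let $\hat f(\mu)=\hat f_l$ on $(\mu_{l-1},\mu_l]$, and let $\hat f=0$ outside $(\mu_0,\mu_J]$. For parameters (4) or (5), respectively, return
$$\hat E_r=\int_0^\infty\min(r,\hat f(\mu))\,d\mu\quad(r=1,\dots,n),\qquad \hat S=\int_0^\infty a\mu^{a-1}\hat f(\mu)\,d\mu.\tag{6}$$

The one-pass algorithm is built from *stages*. A stage of level $\mu>0$ holds a vector $z\in\mathbb R^n$, initially zero. On receiving the column $x_t$ and a scalar $w_t$, it performs
$$y_t=\frac{w_t-x_t^Tz}{\mu+|x_t|^2/2},\qquad z\leftarrow z+y_tx_t,\qquad\text{output }w_t-\mu y_t.\tag{7}$$
This is forward substitution in $(\mu I+L)y=w$. Thus the stage maps the sequence $w\in\mathbb R^N$ to $Tw$, where
$$T=L(\mu I+L)^{-1}.\tag{8}$$
Each output is available immediately. A chain of $q$ stages therefore applies $T^q$ in one pass.

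**Algorithm B (one pass).** Set $\bar q=\lceil\log_2(2n)\rceil$ and $b=\lceil64\ln(2\bar q(\bar q+12)/\delta)\rceil$.

**I.** When $x_t$ arrives, update $W_t=\sum_{k\le t}|x_k|^2$. The active levels are the integer powers of two in $[W_t/n,\,2^{12}W_t]$. Discard levels that have left this interval. For each new level, start $b$ chains of $\bar q$ stages.

**II.** Give each active chain a fresh standard Gaussian input and process $x_t$. Accumulate the squared output of every stage.

**III.** At the end, let $\hat f(\mu,q)$ be the accumulated value at stage $q$ of level $\mu$, averaged over the $b$ chains. Return
$$\tilde\lambda_j=\min\{5q\mu:\ \mu\text{ active},\ 1\le q\le\bar q,\ \hat f(\mu,q)<j/8\},\qquad j=1,\dots,n.\tag{9}$$

*Remark 1.*

* Neither algorithm needs to know $N$, the rank, or any singular value in advance.
* All levels and random vectors can be processed in parallel.
* The minimum in (9) is understood as $+\infty$ if the set is empty. This does not occur on the success event of Theorem 3.

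## 3 | ASYMPTOTICAL COMPUTATIONAL COST OF THE ALGORITHMS

**Theorem 1.** *Let $\Lambda=\ln(n/(\varepsilon\delta))$.*

*With parameters (4), Algorithm A makes $O(\varepsilon^{-3}\Lambda^2)$ passes, stores $O(n\varepsilon^{-3}\Lambda^2)$ numbers, and performs $O(m\varepsilon^{-6}\Lambda^4)$ operations.*

*With parameters (5), the same bounds hold with constants depending on $p$, and the number of passes is $O_p(\varepsilon^{-3}\log(1/\varepsilon))$.*

*Algorithm B makes one pass, stores $O(n\ell^2\log(\ell/\delta))$ numbers, and performs $O(m\ell^2\log(\ell/\delta))$ operations.*

*Proof.* In Step II of Algorithm A we have $(1+\varepsilon)\gamma\le1$, so
$$\omega=\arctan((1+\varepsilon)\gamma)-\arctan\gamma\ge\varepsilon\gamma/2.\tag{10}$$
Hence $D=O(d(\varepsilon\gamma)^{-1}\log(1/\zeta))$. There are at most $2D+1$ passes, and substituting (4) or (5) gives the two pass counts.

Step III holds $O(Jb)=O(\varepsilon^{-3}\Lambda^2)$ vectors and spends $O(m)$ operations on each of them per pass. The coefficients of $P$ occupy $O(D)$ numbers and are obtained by convolutions in $O(D^2)$ operations. Step IV takes $O(nJ)$ operations.

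Algorithm B has at most $\bar q+12$ active levels, and thus $O(\ell^2b)$ stages. The cost of (7) is proportional to $1+\operatorname{nnz}(x_t)$. The storage of a discarded level is reused. To clear it, we keep a list of the coordinates that were modified, so clearing costs no more than the modifications did. Evaluating (9) takes $O(n\ell^2)$ operations. □

## 4 | ACCURACY

**Theorem 2.** *Let $X$ be any nonzero real matrix with any fixed order of columns, and let $0<\varepsilon\le1/10$. With parameters (4), Algorithm A satisfies, with probability at least $1-\delta$,*
$$|\hat E_r-E_r|\le7\varepsilon E_r\qquad\text{for all }r=1,\dots,n.\tag{11}$$
*If $p>2$ and $\varepsilon\le1/(5p)$, then with parameters (5) it satisfies, with probability at least $1-\delta$,*
$$\bigl|\hat S-\|X\|_{S_p}^p\bigr|\le4p\varepsilon\,\|X\|_{S_p}^p.\tag{12}$$

We record two consequences before the proof. Put $\hat E_0=0$ and $\hat\lambda_j=\hat E_j-\hat E_{j-1}$. By (6), $\hat E_r$ is concave and nondecreasing in $r$, so the $\hat\lambda_j$ are nonincreasing and nonnegative. Ky Fan's dominance theorem gives the first consequence.

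**Corollary 1.** *If (11) holds, then every unitarily invariant norm of $\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_n)$ is within a factor $1\pm7\varepsilon$ of the same norm of $XX^T$.*

**Corollary 2.** *If (11) holds, then for $1\le k\le j\le n$,*
$$\lambda_{j+k-1}-21\varepsilon E_j/k\le\hat\lambda_j\le\lambda_{j-k+1}+14\varepsilon E_j/k.$$

Indeed, the upper bound follows from $k\hat\lambda_j\le\hat E_j-\hat E_{j-k}$. The lower bound is trivial if $j+k-1>n$. Otherwise it follows from $k\hat\lambda_j\ge\hat E_{j+k-1}-\hat E_{j-1}$ and $E_{j+k-1}\le2E_j$.

The errors of both algorithms are controlled by one sequence.

**Definition 1.** For every $j\ge1$, let
$$s_j=\sum_{i=1}^n\frac{\lambda_i}{\max(i,j)}.$$

The sequence $s_j$ is nonincreasing, $js_j$ is nondecreasing, and $s_j\le W/j$. Moreover, $s_j\ge W/n$ for $j\le n$. We will use the bounds
$$\sum_{j\le r}s_j\le\ell E_r\quad(r\le n),\qquad \sum_{j\ge1}s_j^a\le\Bigl(\frac{a^2}{a-1}\Bigr)^a\sum_j\lambda_j^a\quad(a>1).\tag{13}$$
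For the first, the coefficient of $\lambda_i$ is at most $1+\ln r$ when $i\le r$, and equals $r/i$ when $i>r$. Since $r\lambda_i\le E_r$ for $i>r$, the latter terms contribute at most $E_r\ln(n/r)$. The second bound is the classical inequality for the kernel $1/\max(i,j)$ [21, Theorem 341].

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. For any nonzero real matrix and any order of its columns, with probability at least $1-\delta$, Algorithm B satisfies*
$$\lambda_j\le\tilde\lambda_j\le c_0\ell s_j,\qquad E_r\le\sum_{j\le r}\tilde\lambda_j\le c_0\ell^2E_r\tag{14}$$
*for all $j,r\le n$, and*
$$\|X\|_{S_p}\le\Bigl(\sum_j\tilde\lambda_j^{p/2}\Bigr)^{1/p}\le c_0\sqrt{\frac{p^3}{p-2}}\ \|X\|_{S_p}\tag{15}$$
*for all $2<p<\infty$.*

The proofs require several lemmas. The first shows that no ordering of the columns can give $L$ or $H$ many large singular values.

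**Lemma 1.** *For every $j\ge1$, $\sigma_j(L)\le7s_j$ and $\sigma_j(H)\le28s_j$.*

*Proof.* We first show that every real square matrix $A$ satisfies
$$\sigma_i(\mathcal T(A))\le\tfrac52\,\|A\|_*/i.\tag{16}$$
Write $A=A_1A_2^T$ with $\|A_1\|_F^2=\|A_2\|_F^2=\|A\|_*$. Interleave the rows of $A_1$ and $A_2$, and let $B$ be the Gram matrix of the resulting rows. Then $B$ is positive semidefinite and $\operatorname{Tr}B=2\|A\|_*$.

Partition $B$ into $2\times2$ blocks. Let $Z$ be its block lower triangular part, with the diagonal blocks $B_{tt}$ halved. Then $Z+Z^T=B$, and $\mathcal T(A)$ is the submatrix of $Z$ in the odd rows and even columns. For $u>0$,
$$\det(I+u^2Z^TZ)\le\det(I+uB+u^2Z^TZ)=\det(I+uZ)^2=\prod_t\det\bigl(I+\tfrac u2B_{tt}\bigr)^2\le e^{u\operatorname{Tr}B}.$$
If $\sigma_i(Z)>0$, take $u=2/\sigma_i(Z)$. The left side is then at least $5^i$, so $\sigma_i(Z)\le4\|A\|_*/(i\ln5)$. This proves (16).

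Now fix $j\le N$. Split $C=C'+C''$, where $C'$ is the part belonging to the $j$ largest eigenvalues. By (16),
$$\sigma_j(\mathcal T(C'))\le\frac5{2j}\sum_{i\le j}\lambda_i.$$
Let $Y$ be the sum of the outer products of the first $j$ pairs of singular vectors of $\mathcal T(C'')$. Then $\|Y\|_*=\|Y\|_F^2=j$. The map $\mathcal T$ is self-adjoint for the trace inner product, so von Neumann's inequality gives
$$j\,\sigma_j(\mathcal T(C''))\le\langle\mathcal T(C''),Y\rangle=\langle C'',\mathcal T(Y)\rangle\le\sum_{i\ge1}\lambda_{j+i}\,\sigma_i(\mathcal T(Y)).$$
The first $j$ singular values of $\mathcal T(Y)$ have sum at most $\sqrt j\,\|Y\|_F=j$. Applying (16) to the others, we obtain
$$\sigma_j(\mathcal T(C''))\le\lambda_{j+1}+\tfrac52\sum_{i>j}\lambda_i/i.$$
Weyl's inequality now yields $\sigma_{2j-1}(L)\le\frac72s_j$.

For $k\le N$, put $j=\lceil k/2\rceil$. Then $2j-1\le k$ and $s_j\le2s_k$, so $\sigma_k(L)\le7s_k$. Likewise, $\sigma_k(H)\le2\sigma_j(L)\le28s_k$. For $k>N$ there is nothing to prove. □

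The next lemma is the central step. It places no restriction on $\eta\|X\|_2^2$.

**Lemma 2.** *Let $\nu_1\ge\dots\ge\nu_n$ be the values $\eta^{-1}|\tan(\theta/2)|\in[0,\infty]$, where $e^{\mathrm i\theta}$ runs over the eigenvalues of $U(\eta)$. If $k\ge0$ and $\eta\,\sigma_{k+1}(H)\le\varepsilon<1$, then*
$$\nu_{j+k}\le\frac{\lambda_j}{1-\varepsilon},\qquad\nu_j\ge\frac{\lambda_{j+k}}{1+\varepsilon},\qquad1\le j\le n-k.\tag{17}$$

*Proof.* Write $U=U(\eta)$. For $z_0\in\mathbb C^n$, put $z_t=R_tz_{t-1}$ and $y_t=x_t^T(z_t+z_{t-1})$. The definition of $R_t$ gives $z_t-z_{t-1}=\mathrm i\eta y_tx_t$. Summing these increments, we obtain
$$(U-I)z_0=\mathrm i\eta Xy,\qquad y=2X^Tz_0+2\mathrm i\eta Ly.$$
Consequently,
$$X^T(U+I)z_0=2X^Tz_0+\mathrm i\eta Cy=y-\mathrm i\eta(2L-C)y=(I-\eta H)y.$$
Suppose first that $I-\eta H$ is invertible. Eliminating $y$ gives
$$U-I=\mathrm i\eta\,G(U+I),\qquad G=X(I-\eta H)^{-1}X^T.\tag{18}$$
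If $Uv=e^{\mathrm i\theta}v$ with $v\ne0$, then (18) implies $e^{\mathrm i\theta}\ne-1$ and $Gv=\eta^{-1}\tan(\theta/2)\,v$. Since $G$ is Hermitian, $\nu_j=\sigma_j(G)$.

All but at most $k$ eigenvalues of $(I-\eta H)^{-1}$ lie in $[(1+\varepsilon)^{-1},(1-\varepsilon)^{-1}]$. Replace the exceptional ones by one, and call the resulting matrix $A$. Then
$$\frac{XX^T}{1+\varepsilon}\preceq XAX^T\preceq\frac{XX^T}{1-\varepsilon},\qquad\operatorname{rank}(G-XAX^T)\le k.$$
Weyl's inequality proves (17).

The matrix $I-\eta H$ is singular for only finitely many $\eta$. For such a value, approach it from below. The hypothesis remains true, and the eigenvalues of $U(\eta)$ are continuous in $\eta$, so (17) passes to the limit. □

**Lemma 3.** *The filter (3) satisfies $\int_{-\pi}^{\pi}|\psi'|\le2$, and*
$$\psi(\theta)\le\zeta,\quad|\psi'(\theta)|\le\zeta/\omega\quad(|\theta|\le\theta_0),\qquad\psi(\theta)\ge1-\zeta\quad(\theta_1\le|\theta|\le\pi).$$
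*For the function $g$ of Algorithm A, with $x=|\tan(\theta/2)|/\gamma$, we have*
$$g(\theta)^2\ge1-\varepsilon\ \text{ if }x\ge1+\varepsilon,\qquad g(\theta)^2\le\chi(x):=\begin{cases}\xi x^{2d},&x\le1,\\1,&x>1.\end{cases}\tag{19}$$

*Proof.* The quotient of sines in (3) is at least $2M/\pi$ for $|u|\le\pi/M$. Its modulus is at most $\pi/|u|$ on $[-\pi,\pi]$. Hence, for $\omega\le|u|\le\pi$,
$$K(u)\le\frac M{2\pi}\Bigl(\frac{\pi^2}{2M|u|}\Bigr)^{2h}\le\frac2\omega\Bigl(\frac\omega{2|u|}\Bigr)^{2h}\le\frac\zeta{2\omega}\,\frac{\omega^2}{u^2}.$$
Thus $K$ has mass at most $\zeta$ outside $[-\omega,\omega]$, which proves the bounds on $\psi$. Also,
$$\psi'(\theta)=K(\theta-\theta_0-\omega)-K(\theta+\theta_0+\omega).$$
This gives the integral bound. For $|\theta|\le\theta_0$, both arguments are at distance at least $\omega$ from $2\pi\mathbb Z$, which gives the pointwise bound on $\psi'$.

Clearly $|g|\le1$. If $x\ge1+\varepsilon$, then $g^2\ge(1-2\zeta)^{2d}\ge1-\varepsilon$. If $x\le1$, then (10) and $|\theta|\le2\gamma x$ give
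$$|\psi(\theta)-\psi(0)|\le4\zeta x/\varepsilon\le\xi x.$$
This proves (19). □

**Lemma 4.** *Let $A$ be a fixed real or complex matrix, and let $v_1,\dots,v_b$ be independent real standard Gaussian vectors. For $0<\varepsilon\le1$, the average of $|Av_k|^2$ lies within a factor $1\pm\varepsilon$ of $\|A\|_F^2$, except with probability at most $2e^{-\varepsilon^2b/16}$.*

*Proof.* Diagonalize $\operatorname{Re}(A^*A)$. The average is a weighted sum of independent squared standard Gaussians. Its nonnegative weights have sum $f=\|A\|_F^2$, maximum at most $f/b$, and Euclidean norm at most $f/\sqrt b$. By the Laurent–Massart inequality [22, Lemma 1], its deviation from $f$ exceeds $2f\sqrt{x/b}+2fx/b$ with probability at most $2e^{-x}$. Take $x=\varepsilon^2b/16$. □

*Proof of Theorem 2.* For a nonincreasing nonnegative sequence $v$, write $\mathcal N_v(\mu)=\#\{i:v_i>\mu\}$. Then
$$\int_0^\infty\min(r,\mathcal N_v(\mu))\,d\mu=\sum_{i\le r}v_i,\qquad\int_0^\infty a\mu^{a-1}\mathcal N_v(\mu)\,d\mu=\sum_iv_i^a.\tag{20}$$

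Put $f_l=\|P(U(\gamma/\mu_l))\|_F^2$. By Lemma 4, with probability at least $1-\delta$, every $\hat f_l$ is within a factor $1\pm\varepsilon$ of $f_l$. We work on this event.

Define $e_i=28\gamma s_i/\varepsilon$. Fix $l$, and let $\eta=\gamma/\mu_l$ and $k=\mathcal N_e(\mu_l)$. Lemma 1 gives
$$\eta\,\sigma_{k+1}(H)\le\varepsilon e_{k+1}/\mu_l\le\varepsilon,$$
so Lemma 2 applies. The number $f_l$ is the sum of $g(\theta)^2$ over the eigenvalues of $U(\eta)$, and the corresponding values of $x$ in (19) are $\nu_j/\mu_l$. Since $\chi$ is nondecreasing, (17) and (19) imply
$$(1-\varepsilon)\bigl(\mathcal N_\lambda((1+\varepsilon)^2\mu_l)-k\bigr)\le f_l\le k+\sum_j\chi\Bigl(\frac{\lambda_j}{(1-\varepsilon)\mu_l}\Bigr).$$
Both inequalities are trivial if $k\ge n$.

On $(\mu_{l-1},\mu_l]$ we have $\mu\le\mu_l\le(1+\varepsilon)\mu$. Moreover, $\mathcal N_\lambda(\mu)=0$ for $\mu\ge\mu_J$. Therefore
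$$\hat f(\mu)\le(1+\varepsilon)\Bigl[\mathcal N_e(\mu)+\sum_j\chi\Bigl(\frac{\lambda_j}{(1-\varepsilon)\mu}\Bigr)\Bigr]\qquad(\mu>0),\tag{21}$$
$$\hat f(\mu)+\mathcal N_e(\mu)\ge(1-\varepsilon)^2\,\mathcal N_\lambda((1+\varepsilon)^3\mu)\qquad(\mu>\mu_0).\tag{22}$$

Consider parameters (4). By (13) and $E_r\ge rW/n$, each of the three quantities
$$\sum_{i\le r}e_i,\qquad\xi W,\qquad r\mu_0$$
is at most $\varepsilon E_r$. The sum in (21) equals $\mathcal N_\lambda((1-\varepsilon)\mu)$ plus a nonnegative function with integral $\xi W/(1-\varepsilon)$. The function $\min(r,\cdot)$ is concave and subadditive on $[0,\infty)$. Applying it to (21) and integrating by (20) gives
$$\hat E_r\le(1+\varepsilon)\Bigl(\varepsilon+\frac{1+\varepsilon}{1-\varepsilon}\Bigr)E_r\le(1+5\varepsilon)E_r.$$
We treat (22) in the same way. The omitted interval $(0,\mu_0]$ costs at most $r\mu_0$, so
$$\hat E_r\ge\bigl((1-\varepsilon)^2(1+\varepsilon)^{-3}-2\varepsilon\bigr)E_r\ge(1-7\varepsilon)E_r.$$
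This proves (11).

Now consider parameters (5), and put $S=\sum_j\lambda_j^a=\|X\|_{S_p}^p$. By (13), $\sum_ie_i^a\le\varepsilon^aS$. By convexity, $n\mu_0^a\le\varepsilon^aS$. For $x\ge0$,
$$\int_0^\infty a\mu^{a-1}\chi(x/\mu)\,d\mu=\Bigl(1+\frac{\xi a}{2d-a}\Bigr)x^a\le(1+\varepsilon)x^a.$$
Integrating (21) and (22) against $a\mu^{a-1}$ yields
$$(1-\varepsilon)^2(1+\varepsilon)^{-3a}-2\varepsilon\le\frac{\hat S}S\le(1+\varepsilon)\bigl(\varepsilon+(1+\varepsilon)(1-\varepsilon)^{-a}\bigr).$$
Since $a\varepsilon\le1/10$, the left side is at least $1-7a\varepsilon$ and the right side is at most $1+5a\varepsilon$. This proves (12). □

For Algorithm B we need the corresponding properties of the matrix (8).

**Lemma 5.** *Let $\mu>0$, let $q\ge1$ be an integer, and put $F=T^q$. Then*
$$\|X-XF\|_2\le\sqrt{q\mu},\qquad\sigma_j(T)\le\min(1,7s_j/\mu).\tag{23}$$
*If $\lambda_j\ge4q\mu$, then $\|F\|_F^2\ge j/4$.*

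*Proof.* For $w=(\mu I+L)y$, we have $Tw=Ly$ and $w-Tw=\mu y$. Since $L+L^T=X^TX$,
$$|w|^2=\mu^2|y|^2+\mu|Xy|^2+|Tw|^2.\tag{24}$$
Thus $\|T\|_2\le1$ and $\|(\mu I+L)^{-1}\|_2\le1/\mu$. Together with Lemma 1, this proves the second part of (23).

Identity (24) also gives $|X(w-Tw)|^2\le\mu(|w|^2-|Tw|^2)$. Apply this to $w,Tw,\dots,T^{q-1}w$ and sum. By the Cauchy–Schwarz inequality, $|X(w-Fw)|^2\le q\mu|w|^2$.

Finally, suppose $\lambda_j\ge4q\mu$. Let $u$ lie in the span of the first $j$ left singular vectors of $X$, and put $v=X^Tu$. Then
$$|v-F^Tv|\le\sqrt{q\mu}\,|u|\le|v|/2.$$
These vectors $v$ form a $j$-dimensional space, so $\sigma_j(F)\ge1/2$. □

*Proof of Theorem 3.* The final set of active levels depends only on $X$. A level $\mu$ in this set has been active since the first $t$ with $\mu\le2^{12}W_t$. It has therefore processed a suffix $X_\mu$ of the columns, and the omitted prefix has squared Frobenius norm less than $\mu$. Hence
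$$\sigma_j^2(X_\mu)\le\lambda_j\le\sigma_j^2(X_\mu)+\mu.\tag{25}$$
Let $f(\mu,q)=\|T^q\|_F^2$, with $T$ formed from $X_\mu$. By Lemma 4, with probability at least $1-\delta$, we have $f/2\le\hat f\le2f$ for all final pairs $(\mu,q)$. We work on this event.

If $\hat f(\mu,q)<j/8$, then $f(\mu,q)<j/4$. Lemma 5 and (25) give $\lambda_j<5q\mu$. This proves $\tilde\lambda_j\ge\lambda_j$, and with it all the lower bounds.

For the upper bounds, fix $j\le n$ and $q\le\bar q$, and define
$$\rho_{j,q}=\Bigl(\sum_{l\ge0}2^ls_{2^lj}^{2q}\Bigr)^{1/(2q)}.$$
The bounds following Definition 1 give $W/n\le\rho_{j,q}\le\sqrt2\,W$. Thus some final active level $\mu$ lies in $[1400\rho_{j,q},\,2800\rho_{j,q}]$.

Put $k=\lceil j/32\rceil$, so that $s_{2^lk}\le32s_{2^lj}$. Horn's inequality gives $\|T^q\|_F^2\le\sum_i\sigma_i(T)^{2q}$. Using (23) and (25), and grouping the indices dyadically, we obtain
$$f(\mu,q)\le k-1+\sum_{i\ge k}\Bigl(\frac{7s_i}\mu\Bigr)^{2q}\le k-1+k\Bigl(\frac{224\rho_{j,q}}\mu\Bigr)^{2q}<\frac j{16}.$$
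The pair $(\mu,q)$ is therefore admissible in (9), and
$$\tilde\lambda_j\le14000\,q\,\rho_{j,q}\qquad(1\le q\le\bar q).\tag{26}$$

Since $s_{2^lj}\le s_j\min(1,n/2^l)$, we have $\rho_{j,q}^{2q}\le4n\,s_j^{2q}$. For $q=\bar q$, this gives $\rho_{j,q}\le2s_j$, and hence
$$\tilde\lambda_j\le28000\,\bar q\,s_j.\tag{27}$$
Together with (13), this proves (14).

It remains to prove (15). Let $a=p/2$. If $q=\lceil a\rceil\le\bar q$, then $a/(2q)\le1/2$. By subadditivity of this power and monotonicity of $s$,
$$\sum_j\rho_{j,q}^a\le\sum_{l\ge0}2^{l/2}\sum_js_{2^lj}^a\le\sum_{l\ge0}2^{-l/2}\sum_is_i^a\le4\sum_is_i^a.$$
Thus (26) gives $(\sum_j\tilde\lambda_j^a)^{1/a}\le O(a)(\sum_is_i^a)^{1/a}$. If $\lceil a\rceil>\bar q$, the same bound follows from (27). Applying (13) and taking square roots completes the proof. □

*Remark 2.* The linear dependence of the memory on $n$ cannot be avoided for the energy curve. Let two parties hold subsets of $\{1,\dots,n\}$ and supply the corresponding coordinate vectors as columns. Then $E_1\le1$ if the sets are disjoint, and $E_1=2$ otherwise. Deciding disjointness with bounded error requires $\Omega(n)$ bits of communication [23]. An algorithm with $k$ passes that estimates $E_1$ to relative error below $1/3$ therefore needs $\Omega(n/k)$ bits of memory.

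## 5 | TWO MODIFICATIONS

First suppose that a pass lists the nonzero *entries* of $X$, each position once, in a fixed but arbitrary order. Whole columns are then unavailable, but an additive guarantee remains possible.

**Theorem 4.** *In this entrywise model, let $0<\varepsilon\le1/10$ and $\Lambda=\ln(m/(\varepsilon\delta))$. With $O(\varepsilon^{-3}\Lambda^4)$ passes and $O((n+N)\varepsilon^{-3}\Lambda^4)$ stored numbers, one can compute estimates that satisfy*
$$\max_r|\hat E_r-E_r|=O(\varepsilon)\,\|X\|_F^2$$
*with probability at least $1-\delta$.*

*Proof.* Write
$$A=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}=\sum_tA_t,$$
where $A_t$ contains the two copies of the $t$-th entry. Replace (2) by the ordered product $U$ of the matrices $e^{\mathrm i\eta A_t}$. Each factor acts on two coordinates.

Run Algorithm A in dimension $n+N$, counting $m$ in the first pass. Use $\gamma=\varepsilon^2/\Lambda^3$ and the step size $\eta=\gamma/\sqrt{\mu_l}$ at level $l$. Take $g=\psi$, with $\theta_0=\gamma$, $\theta_1=(1+\varepsilon)\gamma$ and $\zeta=\varepsilon/(2m)$. Halve each $\hat f_l$, so that it estimates $f_l=\frac12\|P(U)\|_F^2$. The degree is $D=O(\Lambda/(\varepsilon\gamma))$, which gives the stated cost.

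We compare $U$ with $V=e^{\mathrm i\eta A}$. For Hermitian $B$ and $B'$, differentiate $e^{\mathrm i(1-u)(B+B')}e^{\mathrm iuB}e^{\mathrm iuB'}$ in $u\in[0,1]$. The derivative has nuclear norm $\|[e^{\mathrm iuB},B']\|_*\le u\|[B,B']\|_*$. This gives the usual product-formula bound
$$\|e^{\mathrm iB}e^{\mathrm iB'}-e^{\mathrm i(B+B')}\|_*\le\tfrac12\|[B,B']\|_*\le\|B\|_F\|B'\|_F.$$
For disjoint supports, the right side is at most $\frac12\|B+B'\|_F^2$. Merge the factors of $U$ along a balanced binary tree. Each level contributes at most $\frac12\eta^2\|A\|_F^2=\eta^2W$, so
$$\|U-V\|_*\le\eta^2W\lceil\log_2m\rceil.\tag{28}$$

Write $\psi(\theta)^2=\sum_{|k|\le2D}c_ke^{\mathrm ik\theta}$. Bernstein's inequality gives $|\psi'|\le D$. With Lemma 3, this implies $\int_{-\pi}^\pi|(\psi^2)'|^2\le8D$. Parseval's identity and the Cauchy–Schwarz inequality then give $\sum_k|kc_k|\le3D$. Since $|\operatorname{Tr}(U^k-V^k)|\le|k|\,\|U-V\|_*$,
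$$\bigl|\|P(U)\|_F^2-\|P(V)\|_F^2\bigr|\le3D\,\|U-V\|_*.\tag{29}$$

The nonzero eigenvalues of $A$ are $\pm\sigma_j(X)$. At most $\eta^2W$ indices $j$ have $\eta\sigma_j(X)>\pi$. Lemma 3, (28) and (29) therefore yield
$$\mathcal N_\lambda((1+\varepsilon)^2\mu_l)-\kappa_l\le f_l\le\mathcal N_\lambda(\mu_l)+\kappa_l,\qquad \kappa_l=\varepsilon+\bigl(1+2D\lceil\log_2m\rceil\bigr)\frac{\gamma^2W}{\mu_l}.$$
Since $\mu_J\le2W$ and $\varepsilon J=O(\Lambda)$,
$$\Sigma:=\sum_l(\mu_l-\mu_{l-1})\kappa_l=O(\varepsilon W+D\Lambda^2\gamma^2W)=O(\varepsilon W).$$
On the event supplied by Lemma 4, integration as in the proof of Theorem 2 gives
$$(1-\varepsilon)(1+\varepsilon)^{-3}E_r-r\mu_0-\Sigma\le\hat E_r\le(1+\varepsilon)(E_r+\Sigma).$$
As $r\mu_0\le\varepsilon W$, the claim follows. □

The second modification concerns a stored matrix and involves no randomness. It defines an error-bound low-rank approximation as an operator, without forming factors. A *sweep* is one traversal of the columns, forward or backward, at cost $O(m)$.

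**Theorem 5.** *Let $0<\Delta\le\beta$ and $0<\kappa\le\varepsilon\le1$, and put $\Lambda=\ln(2n\beta/(\kappa\Delta))$. There is an explicitly defined matrix $\hat X$ with the following properties.*

1. *$\|X-\hat X\|_2\le(1+\varepsilon)\Delta$.*
2. *If $1\le r\le n$, $\sigma_{r+1}(X)\le\Delta$ and $E_r\le r\beta^2$, then $\hat X$ is within spectral distance $\kappa\Delta$ of a matrix of rank at most $(1+\varepsilon)r$.*
3. *A product of $\hat X$ with a vector takes $O((\beta/\Delta)\varepsilon^{-3/2}\Lambda^3)$ sweeps and $O(n+N)$ working memory, given the coefficients of one scalar polynomial that depends only on $n$ and the parameters.*

*Proof.* Set
$$\mu=\frac{56\ell\beta^2}{\varepsilon},\qquad q=\Bigl\lceil2\log_2\frac{2\sqrt n\,\beta}{\kappa\Delta}\Bigr\rceil,\qquad R=\sqrt{q\mu}.$$
Let $F=T^q$ and $Y=X-XF$. By (23), $\|Y\|_2\le R$. Form the filter (3) with
$$R\sin(\theta_0/2)=(1+\varepsilon/2)\Delta,\qquad R\sin(\theta_1/2)=(1+\varepsilon)\Delta,\qquad\zeta=\frac{\kappa\Delta}{2R}.$$
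Since $\psi$ is even, there is a polynomial $\varphi$ with $\varphi(R^2\sin^2(\theta/2))=\psi(\theta)$. Define
$$\hat X=XF+Y\varphi(Y^TY).$$
Lemma 3 gives $x(1-\varphi(x^2))\le(1+\varepsilon)\Delta$ on $[0,R]$, which proves property 1.

For property 2, let $k=\lfloor\varepsilon r/4\rfloor+1\le r$. By (13), $s_k\le(r/k)s_r\le4\ell\beta^2/\varepsilon$. Thus (23) gives $\sigma_k(T)\le1/2$, and Horn's inequality yields
$$\sigma_{2k-1}(F)^{2k-1}\le\prod_{i\le2k-1}\sigma_i(T)^q\le2^{-qk}.$$
Since $\|X\|_2\le\sqrt n\,\beta$, it follows that $\sigma_{2k-1}(XF)\le\kappa\Delta/2$. By Weyl's inequality, at most $r+2k-2$ singular values of $Y$ exceed $(1+\varepsilon/2)\Delta$. Lemma 3 then gives
$$\sigma_{r+2k-1}(Y\varphi(Y^TY))\le R\zeta=\kappa\Delta/2.$$
Hence $\sigma_{r+4k-3}(\hat X)\le\kappa\Delta$. Since $r+4k-4\le(1+\varepsilon)r$, property 2 follows.

Finally, $\omega\ge\varepsilon\Delta/(2R)$, so $\varphi$ has degree $O((\beta/\Delta)\varepsilon^{-3/2}\Lambda^2)$. A product with $Y$ or $Y^T$ takes $q+1$ sweeps, because $T^T$ is applied by running (7) backward. Evaluating $\varphi$ by the Chebyshev recurrence proves property 3. □

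When $\Delta=\sigma_{r+1}>0$ and $\beta=\sqrt{E_r/r}$, the cost is governed by the root mean square of the retained singular values. A direct polynomial filter is governed by $\sigma_1$, which can be almost $\sqrt r$ times larger. Implicit projection onto principal components was introduced by Frostig et al. [24], who use repeated ridge regression. Theorem 5 needs only the triangular sweeps (7), at the price of the additional rank $\varepsilon r$.

## 6 | CONCLUSION

The main properties and limits of the methods are as follows.

**Memory and computational cost:** For fixed accuracy and failure probability, the energy of the truncated SVD at every rank is obtained with polylogarithmically many passes and vectors. The operation count is near-linear in the input size. The linear dependence of the memory on $n$ is necessary up to polylogarithmic factors (Remark 2).

**Accuracy:** For column input, the error in $E_r$ is relative, and the guarantee covers every unitarily invariant norm of $XX^T$. It does not give relative accuracy for very small singular values, for a small tail $W-E_r$, or for Schatten norms of $X$ with $p<2$.

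**One-pass processing:** One pass loses a factor $O(\log^2n)$ in the energies and a constant factor in each fixed Schatten norm with $2<p<\infty$. We have not shown that these factors are optimal.

**Unordered entries:** When entries arrive in a fixed arbitrary order, the fractions $E_r/W$ are still obtained to additive accuracy $O(\varepsilon)$, in memory near-linear in $n+N$.

**Implementation:** The constants and the powers of $1/\varepsilon$ have not been optimized. This paper contains no rounding-error analysis or numerical experiments, and makes no claim about practical running times.
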